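\documentclass[letterpaper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rmark}{Remark}

\newcommand\RE{\mathbb{R}}
\newcommand\yd{y_{\mathrm{d}}}
\newcommand\Bv{B_{\mathrm{v}}}
\newcommand\ip[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\convex}{conv}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\sat}{sat}

\title{A Mean Power Criterion for\\ Finite-Time Output Regulation with\\ Passive Multivalued Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Miranda and Casta\~nos regulate a strictly passive linear plant in finite time with a passive multivalued control, assuming an invertible feedthrough, a condition on the set-point and a small disturbance. We allow any feedthrough, a nonlinear drift, bounded disturbances of any amplitude and bounded Lipschitz references. The plant has constant input and output matrices and is incrementally passive with a quadratic storage function. It is either strictly so, or linear without imaginary zeros. A single passive controller, which starts with no energy and knows neither the plant nor the disturbance, achieves exact tracking in finite time whenever the plant delivers positive mean power along the reference. If that mean power is negative, no passive controller achieves even asymptotic tracking. For linear plants we also find the exact disturbance margin of the original static control.
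\end{abstract}

\section{Introduction}

A passive controller can supply no more energy than it has stored. This makes its interconnection with an uncertain passive plant safe, but it also restricts the outputs that can be sustained, a fact known as the dissipation obstacle~\cite{ortega2001}. It is natural to ask which references can be followed exactly under this restriction, and whether one needs to know the plant in order to follow them.

Miranda and Casta\~nos~\cite[Theorem~1]{mc2014} gave a sufficient condition by means of differential inclusions; see also the journal version~\cite{mc2017}. Their control is the subdifferential of a convex function restricted to the segment between the origin and the set-point $\yd$. It gives $y=\yd$ in finite time despite unmatched disturbances. The plant must be linear and satisfy a strict passivity inequality, which forces the feedthrough matrix $D$ to be positive definite. The set-point must satisfy a power inequality, and the varying part of the disturbance must stay below a bound obtained from an invariant ellipsoid. The case $D=0$ and nonlinear plants are left open in~\cite{mc2014}.

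Later work covers neighbouring questions. Mariano, Postoyan and Zaccarian~\cite{mariano2023} prove finite-time stability of the output for unperturbed Lur'e systems with $D=0$ and decentralized nonlinearities. Asymptotic regulation, for constant signals or signals generated by an exosystem, is available for evolution variational inequalities~\cite{tanwani2018} and for wide classes of passive systems~\cite{li2026,paunonen2017,vanspranghe2025}. In the latter works passivity of the controller refers to the error $y-\yd$, which puts no limit on the energy supplied to the plant. Here, as in~\cite{mc2014}, it refers to the physical output $y$.

This note treats plants with constant input and output matrices that are incrementally passive with a quadratic storage function, and are either strictly so or linear without imaginary zeros. The matrix $D$ may be singular or zero. Disturbances are bounded, and references are bounded and Lipschitz. Let $p(t)$ be the power that the plant delivers while $y=\yd$. The contributions are the following.
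\begin{enumerate}
\item One passive multivalued controller, with a scalar charge and an increasing gain, gives $y=\yd$ in finite time from every initial state whenever the lower mean of $p$ is positive. If that mean is negative, every passive controller fails (Theorem~\ref{th:main}).
\item For a constant set-point, the static control of~\cite{mc2014} works in the same class of plants, from consistent initial states, under a pointwise condition on $p$. Apart from a case of equality, that condition is necessary (Theorem~\ref{th:static}).
\item For linear plants this gives the exact disturbance margin of the static control. Whenever~\cite[Theorem~1]{mc2014} provides a passive control, the new controller rejects zero-mean disturbances of \emph{arbitrary} amplitude (Corollary~\ref{cor:linear}).
\end{enumerate}

Several ingredients are borrowed. Storing energy for later use underlies energy tanks (see~\cite{zanella2023} and its references) and self-powered control~\cite{ligeikis2022}. Average power is a classical feasibility test for regenerative actuators~\cite{jolly1997}. Scaling a desired motion with the available energy is the idea of passive velocity field control~\cite{li1999}. Our passage from asymptotic to finite-time convergence follows the pattern used for dry friction~\cite{adly2006,mariano2023}. The new point is that a controller which starts empty recharges itself, although the plant is unknown and the output differs from $\yd$ in the meantime. This rests on Lemma~\ref{lem:avg}.

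Section~\ref{sec:problem} describes the plants and the controllers and establishes existence of solutions. Section~\ref{sec:main} contains the main results. Section~\ref{sec:impl} deals with implementation and examples, and Section~\ref{sec:concl} concludes.

\subsection{Notation and basic facts}

Norms are Euclidean. The indicator function of a convex set $S$ is $\psi_S$, the subdifferential is $\partial$, and $\mathcal{D}\varphi(y,d)$ is a directional derivative. We write $\Sgn=\partial\|\cdot\|$, so that $\Sgn(e)=\{e/\|e\|\}$ for $e\ne0$ and $\Sgn(0)$ is the closed unit ball. Also, $\sat(s)=\min\{1,\max\{0,s\}\}$. Relations between signals hold almost everywhere, and limits and suprema are essential ones. \emph{Eventually} means on some interval $[t_0,\infty)$.

We use the following facts in $\RE^n$.
\begin{enumerate}
\item[(F1)] A monotone map $\mathcal A$ is maximal if and only if $I+\mathcal A$ is onto. Adding a monotone linear map preserves maximality. A maximal monotone map with bounded domain is onto~\cite[Ch.~II]{brezis1973}.
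\item[(F2)] Let $\mathcal A$ be maximal monotone, $b$ locally integrable, and $x(0)$ in the closure of the domain of $\mathcal A$. Then $\dot x\in b-\mathcal A(x)$ has a unique locally absolutely continuous solution. Replacing $b$ by $b'$ changes $x(t)$ by at most $\int_0^t\|b-b'\|$~\cite[Lemma~3.1, Prop.~3.8]{brezis1973}.
\item[(F3)] A continuous monotone variational inequality on a nonempty compact convex set has a nonempty compact convex solution set~\cite[Ch.~2]{facchinei2003}.
\item[(F4)] Let the right-hand side of a differential inclusion be locally bounded, measurable in time and upper semicontinuous in the state, with nonempty compact convex values. Then solutions exist and can be continued as long as they stay bounded~\cite[\S7]{filippov1988}.
\end{enumerate}

\section{The regulation problem}\label{sec:problem}

With the sign convention of the closed loop in~\cite{mc2014}, the plant is
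\begin{equation}\label{eq:plant}
\Sigma:\qquad \dot x=f(x,v)-Bu\;,\qquad y=Cx-Du\;.
\end{equation}
Here $x\in\RE^n$, $u,y\in\RE^m$, and $\ip uy$ is the power that flows from the plant to the controller. The map $f$ is locally Lipschitz, the disturbance $v$ is measurable and bounded, and the reference $\yd:[0,\infty)\to\RE^m$ is bounded and Lipschitz. A \emph{trajectory} is a solution $(x,u,y)$ on $[0,\infty)$ with $x$ locally absolutely continuous and $u$ locally integrable. It is \emph{regulated} if $y=\yd$ eventually.

\begin{assumption}\label{ass:pass}
We have $\ker B\cap\ker D=\{0\}$. There are $P=P^\top>0$ and $\alpha\ge0$ such that, for all $x,x',v,\omega$ and with $\Delta x=x-x'$,
\begin{equation}\label{eq:pass}
\ip{P\Delta x}{f(x,v)-f(x',v)+B\omega}\le\ip{\omega}{C\Delta x+D\omega}-\alpha\ip{P\Delta x}{\Delta x}\;.
\end{equation}
\end{assumption}

\begin{assumption}\label{ass:zero}
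Either \emph{(a)} $\alpha>0$, or \emph{(b)} $f(x,v)=Ax+\Bv v$ and
\begin{equation}\label{eq:rosenbrock}
\begin{bmatrix}A-sI&B\\ C&D\end{bmatrix}
\end{equation}
is nonsingular for every $s$ on the imaginary axis.
\end{assumption}

Both assumptions are in force throughout, and the strict matrix inequality of~\cite{mc2014} implies both. After the change of variables $x\mapsto P^{1/2}x$ we take $P=I$. For two trajectories with the same disturbance, $\Delta$ denotes differences and $V=\frac12\|\Delta x\|^2$. Taking $\omega=-\Delta u$ in~\eqref{eq:pass} gives
\begin{equation}\label{eq:incr}
\dot V\le-\ip{\Delta u}{\Delta y}-2\alpha V\;.
\end{equation}

In the impossibility results, a \emph{passive controller} is any mechanism that produces trajectories with $\ip uy$ locally integrable and
\begin{equation}\label{eq:budget}
\inf_{t\ge0}\int_0^t\ip uy\,d\tau>-\infty\;.
\end{equation}
It may know the plant, its state and the future of $v$. A \emph{memoryless passive} control is one for which $\ip uy\ge0$.

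\subsection{Motions with a prescribed output}

We first solve~\eqref{eq:plant} for the input. The result is a version, for arbitrary $D$, of the usual normal form of a passive system~\cite{byrnes1991}. Some blocks may be empty.

\begin{lemma}\label{lem:nf}
There are orthogonal coordinates $(w,z)$ for $x$, a matrix $N$ and locally Lipschitz maps $F,G$ such that~\eqref{eq:plant} is equivalent to
\begin{equation}\label{eq:nf}
w=N^\top y\;,\qquad \dot z=F(z,y,v)\;,\qquad u=G(z,y,v)-N\dot w\;.
\end{equation}
They have the following properties.
\begin{enumerate}
\item[(i)] On each set where $z$, $N^\top y$ and $v$ are bounded there is $L$ such that $\|\Delta F\|+\|\Delta G\|\le L(\|\Delta z\|+\|\Delta y\|)$ for equal values of $v$. If $f$ is linear, one $L$ serves everywhere.
\item[(ii)] $\ip{y-y'}{G(z,y,v)-G(z,y',v)}\le0$.
\item[(iii)] There are $Q=Q^\top>0$ and $a>0$ such that
\[
\ip{Q\Delta z}{F(z,y,v)-F(z',y,v)}\le-a\ip{Q\Delta z}{\Delta z}\;.
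\]
\end{enumerate}
\end{lemma}

\begin{proof}
Setting $\Delta x=0$ in~\eqref{eq:pass} gives $D+D^\top\ge0$, hence $\ker D=\ker D^\top$. For $\omega\in\ker D$ both sides of~\eqref{eq:pass} are affine in $\omega$, and scaling $\omega$ shows that $B\omega=C^\top\omega$. Since $B$ is injective on $\ker D$, there is a matrix $N$ whose columns are a basis of $\ker D$ and for which $E=BN=C^\top N$ has orthonormal columns. Complete $E$ to an orthogonal matrix $[E\ \ T]$ and put $w=E^\top x$, $z=T^\top x$. Given $(z,y,v)$, define
\begin{gather*}
x=EN^\top y+Tz\;,\qquad \zeta=D^\dagger(Cx-y)\;,\qquad g=f(x,v)-B\zeta\;,\\
F=T^\top g\;,\qquad G=\zeta+NE^\top g\;,
\end{gather*}
where $D^\dagger$ is the pseudoinverse. As $N^\top(Cx-y)=0$, we have $D\zeta=Cx-y$.

The output equation in~\eqref{eq:plant} therefore holds if and only if $w=N^\top y$ and $u=\zeta+N\xi$ for some $\xi$. The state equation then reads $\dot x=g-E\xi$, that is, $\dot z=T^\top g$ and $\xi=E^\top g-\dot w$. This is~\eqref{eq:nf}, and (i) is clear from the formulas.

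Inequality~\eqref{eq:pass} with $\omega=-\Delta\zeta$ gives $\ip{\Delta x}{\Delta g}\le-\ip{\Delta\zeta}{\Delta y}-\alpha\|\Delta x\|^2$. Substituting $\Delta x=EN^\top\Delta y+T\Delta z$ on the left, we obtain
\begin{equation}\label{eq:FG}
\ip{\Delta z}{\Delta F}+\ip{\Delta y}{\Delta G}\le-\alpha\|\Delta z\|^2\;.
\end{equation}
This proves (ii), and also (iii) in case (a).

In case (b) write $F(z,0,0)=A_0z$. By~\eqref{eq:FG}, $A_0+A_0^\top\le0$. If $A_0z_0=sz_0$ with $z_0\neq0$, then $z=e^{st}z_0$, $y=0$, $v=0$ solves~\eqref{eq:nf} with an input $u=e^{st}u_0$. Thus $(Tz_0,-u_0)$ is a nonzero null vector of~\eqref{eq:rosenbrock}, and $s$ is not imaginary. So $A_0$ is Hurwitz, and Lyapunov's equation provides $Q$.
\end{proof}

For a bounded Lipschitz function $r$, an \emph{$r$-motion} is a trajectory with $y=r$.

\begin{lemma}\label{lem:motion}
\begin{enumerate}
\item[(i)] There is $M$ such that, for two trajectories with the same disturbance and any $s\le t$,
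\begin{equation}\label{eq:iss}
\|\Delta z(t)\|\le Me^{-a(t-s)}\|\Delta z(s)\|+ML\int_s^te^{-a(t-\tau)}\|\Delta y\|\,d\tau\;,
\end{equation}
where $L$ corresponds to a bound for $v$ and both states on $[s,t]$.
\item[(ii)] For each $R$ there is $U$, depending only on $R$ and the plant, with the following property. If $\|v\|,\|y\|\le R$ eventually, then $\|x\|\le U$ eventually. If $y$ is also eventually $R$-Lipschitz, then $\|u\|\le U$ eventually.
\item[(iii)] For each $z(0)$ there is an $r$-motion, and its state and input are bounded. If two trajectories both satisfy $y=r$ eventually, then $\Delta u\to0$ exponentially.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\|z\|_Q^2=\ip{Qz}z$. Lemma~\ref{lem:nf}(iii) gives
\begin{align*}
\tfrac{d}{dt}\|\Delta z\|_Q&\le-a\|\Delta z\|_Q+\|F(z',y,v)-F(z',y',v)\|_Q\;,\\
\tfrac{d}{dt}\|z\|_Q&\le-a\|z\|_Q+\|F(0,y,v)\|_Q\;.
\end{align*}
The first inequality proves (i). The second, together with~\eqref{eq:nf}, proves (ii) and the global existence and boundedness in (iii). When $\Delta y=0$ we have $\|\Delta u\|\le L\|\Delta z\|$, so the last claim follows from (i).
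\end{proof}

Fix a $\yd$-motion $(x_*,u_*,\yd)$. The power, the energy and the lower mean power that it delivers are
\begin{equation}\label{eq:power}
p=\ip{u_*}{\yd}\;,\qquad W(t)=\int_0^tp\,d\tau\;,\qquad \bar p=\liminf_{t\to\infty}\frac{W(t)}t\;.
\end{equation}
By Lemma~\ref{lem:motion}(iii), another choice of motion changes $p$ by an exponentially decaying term. None of the conditions below on $p$, $W$ or $\bar p$ depends on that choice.

\subsection{Multivalued control laws}

For a constant $\yd\ne0$, the static control of~\cite{mc2014} is
\begin{equation}\label{eq:static}
u\in\partial\Phi(y)\;,\qquad \Phi=\varphi+\psi_S\;,\qquad S=\convex\{0,\yd\}\;,
\end{equation}
with $\varphi$ proper, convex, lower semicontinuous and finite on $S$.

The new controller also steers the output to the segment between $0$ and $\yd$, but it chooses the point of the segment according to a stored charge $q\in\RE$:
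\begin{equation}\label{eq:dyn}
u\in\kappa\Sgn(y-\lambda\yd)\;,\qquad \lambda=\sat(q/\kappa)\;,\qquad \dot q=\ip u{\yd}\;.
\end{equation}
It can be seen as a dry friction element in series with a saturating capacitor. We call the gain $\kappa(t)$ \emph{admissible} if it is Lipschitz and
\[
\kappa\ge1\;,\qquad 0\le\dot\kappa\le1\;,\qquad \kappa(t)/t\to0\;.
\]
Any constant $\kappa\ge1$ is admissible, and so is $\kappa(t)=\sqrt{1+t}$.

The function $H_c(q,\kappa)=\int_0^q\sat(s/\kappa)\,ds$ is nonnegative and continuously differentiable. Along~\eqref{eq:dyn} it satisfies
\begin{equation}\label{eq:Hc}
\dot H_c=\lambda\dot q-\tfrac12\lambda^2\dot\kappa\le\ip uy-\kappa\|y-\lambda\yd\|\;.
\end{equation}
Hence the controller is passive, whatever it is connected to. If $q(0)=0$, then $\int_0^t\ip uy\,d\tau\ge0$ for all $t$.

\subsection{Well-posedness}\label{sec:well}

Consider first~\eqref{eq:plant} with~\eqref{eq:dyn}. At a given $(t,x,q)$, the possible inputs are the vectors with $\|u\|\le\kappa$ and
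\[
\ip{Du-Cx+\lambda\yd}{\sigma-u}\ge0\quad\text{for all }\|\sigma\|\le\kappa\;.
\]
By (F3) they form a nonempty compact convex set. This set is locally bounded and has closed graph in $(t,x,q)$. So (F4) gives solutions from every $(x(0),q(0))$, and $u$ is recovered by a measurable selection. Inequality~\eqref{eq:pass} with $\omega=0$ yields $\frac d{dt}\|x\|\le\|f(0,v)\|+\kappa\|B\|$, while $|\dot q|\le\kappa\|\yd\|$. Hence all solutions extend to $[0,\infty)$. We do not claim uniqueness; the results hold for every solution.

For~\eqref{eq:static} we argue as in~\cite{camlibel2016}. Let $\mathcal X$ be the set of states for which $u\in\partial\Phi(Cx-Du)$ is solvable, and call the states in its closure \emph{consistent}. If $D$ is invertible, then $\partial\Phi+D^{-1}$ is onto by (F1), so every state is consistent.

Let $\ell$ be a Lipschitz constant of $f(\cdot,0)$ on the unit ball. By~\eqref{eq:pass},
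\begin{equation}\label{eq:shift}
\ip\xi{B\omega}-\ell\|\xi\|^2\le\ip\omega{C\xi+D\omega}
\end{equation}
for $\|\xi\|\le1$, and by homogeneity for all $\xi,\omega$. Therefore
\[
\mathcal A(x)=\{\ell x+Bu:\ u\in\partial\Phi(Cx-Du)\}
\]
is monotone, with domain $\mathcal X$. Put $D_\ell=D+CB/(1+\ell)$. Taking $\xi=B\omega/(1+\ell)$ in~\eqref{eq:shift} gives $\ip\omega{D_\ell\omega}\ge\|\xi\|^2$. Thus $D_\ell$ is monotone. It is also invertible, because $D_\ell\omega=0$ forces $B\omega=0$ and then $D\omega=0$. The inclusion $b\in x+\mathcal A(x)$ reduces to
\[
D_\ell^{-1}Cb/(1+\ell)\in\partial\Phi(y)+D_\ell^{-1}y\;,
\]
which is solvable by (F1). So $\mathcal A$ is maximal.

The closed loop is $\dot x\in\ell x+f(x,v)-\mathcal A(x)$. By (F2) and Picard iteration it has a unique local solution $x$ from each consistent state. For a fixed pair $a_1\in\mathcal A(x_1)$ we have
\[
\tfrac d{dt}\|x-x_1\|\le\|\ell x+f(x_1,v)-a_1\|\;,
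\]
so the solution is global. A measurable selection gives $u$. It is locally integrable, because $Bu=f-\dot x$ and $Du=Cx-y$ are and $\ker B\cap\ker D=\{0\}$.

\section{Exact output regulation in finite time}\label{sec:main}

We need three lemmas. The first turns a dissipation rate proportional to the error into finite-time convergence, for any $D$.

\begin{lemma}\label{lem:finite}
Let $(x,u,y)$ be a trajectory and $(x',u',r)$ an $r$-motion. Suppose that for some $\rho>0$, eventually,
\[
\ip{u-u'}{y-r}\ge\rho\|y-r\|\;.
\]
Then $y=r$ eventually.
\end{lemma}

\begin{proof}
Put $e=y-r$. By~\eqref{eq:incr}, $\dot V\le-\rho\|e\|$ eventually. So $x$ is bounded and $e$ is integrable, and~\eqref{eq:iss} gives $\Delta z\to0$. Since $\Delta w=N^\top e$, Lemma~\ref{lem:nf} shows that eventually
\[
\tfrac12\tfrac d{dt}\|\Delta w\|^2=\ip e{\Delta G}-\ip e{\Delta u}\le(L\|\Delta z\|-\rho)\|e\|\le-\tfrac\rho2\|e\|\;.
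\]
As $\|\Delta w\|\le\|N\|\|e\|$, the norm of $\Delta w$ decreases at a rate bounded away from zero until it vanishes, and then stays at zero. From that time on the left-hand side is zero, so $e=0$. If $w$ is absent, the left-hand side is zero from the start.
\end{proof}

The next lemma is the key step. It says that scaling the reference down by a slowly varying factor can hardly reduce the mean charging rate.

\begin{lemma}\label{lem:avg}
Let $\|v\|,\|\yd\|,\|\dot y_{\mathrm d}\|\le R$. There is $K\ge1$, depending only on $R$ and the plant, with the following property. Let $0<\eta\le1$, and let a trajectory eventually satisfy $y=\lambda\yd$, where $\lambda$ is $\eta$-Lipschitz with values in $[0,1]$. Then, for all sufficiently large $s$ and all $t\ge s$,
\begin{equation}\label{eq:avg}
\int_s^t\ip u{\yd}\,d\tau\ge W(t)-W(s)-K\eta(t-s)-K\;.
\end{equation}
\end{lemma}

\begin{proof}
Compare the trajectory with $(x_*,u_*,\yd)$, and put $\theta=1-\lambda$ and $j=\ip{\Delta u}{\yd}$. Eventually $\Delta y=-\theta\yd$, and by Lemma~\ref{lem:motion}(ii) both states lie in a ball determined by $R$. Inserting $\theta(\tau)\le\theta(t)+\eta(t-\tau)$ in~\eqref{eq:iss} gives
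\[
\|\Delta z(t)\|\le MLR\left(\frac{\theta(t)}a+\frac\eta{a^2}\right)+o(1)\;,
\]
where the last term is eventually below $\eta$. Also, $\|\Delta w\|$ and $\|\Delta\dot w\|$ are at most $\|N\|R(\theta+\eta)$. By~\eqref{eq:nf} there is therefore $K_1\ge1$, depending only on $R$ and the plant, such that eventually
\begin{equation}\label{eq:small}
V\le K_1(\theta+\eta)^2\;,\qquad |j|\le K_1(\theta+\eta)\;.
\end{equation}
Inequality~\eqref{eq:incr} gives $\dot V\le\theta j$. Using~\eqref{eq:small} and $|\dot\theta|\le\eta$, we get
\begin{align*}
j=\frac{\theta j}{\theta+\eta}+\frac{\eta j}{\theta+\eta}
&\ge\frac{\dot V}{\theta+\eta}-K_1\eta\\
&=\frac d{dt}\left(\frac V{\theta+\eta}\right)+\frac{V\dot\theta}{(\theta+\eta)^2}-K_1\eta
\ge\frac d{dt}\left(\frac V{\theta+\eta}\right)-2K_1\eta\;.
\end{align*}
Since $0\le V/(\theta+\eta)\le2K_1$, integration gives~\eqref{eq:avg} with $K=2K_1$.
\end{proof}

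\begin{lemma}\label{lem:charge}
Fix $v$, $\yd$ and the motion in~\eqref{eq:power}. For each $X$ there are $c_0,c_1$ such that every trajectory with $\|x\|\le X$ on $[0,t]$ satisfies
\[
\left|\int_0^t\ip u{\yd}\,d\tau-W(t)\right|\le c_0+c_1\int_0^t\|y-\yd\|\,d\tau\;.
\]
If $f$ is linear, $c_1$ does not depend on $X$.
\end{lemma}

\begin{proof}
By~\eqref{eq:nf} and an integration by parts,
\[
\int_0^t\ip{\Delta u}{\yd}\,d\tau=\int_0^t\big(\ip{\Delta G}{\yd}+\ip{NN^\top\Delta y}{\dot y_{\mathrm d}}\big)d\tau-\Big[\ip{N\Delta w}{\yd}\Big]_0^t\;.
\]
Now use Lemma~\ref{lem:nf}(i) and the bound $\int_0^t\|\Delta z\|\le\frac Ma\big(\|\Delta z(0)\|+L\int_0^t\|\Delta y\|\big)$, which follows from~\eqref{eq:iss}.
\end{proof}

\begin{theorem}[Main result]\label{th:main}
Let Assumptions~\ref{ass:pass} and~\ref{ass:zero} hold, and let $R\ge1$ bound $\|v\|$, $\|\yd\|$ and $\|\dot y_{\mathrm d}\|$. There is $K_0$, depending only on $R$ and the plant, such that the following statements hold.
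\begin{enumerate}
\item[(i)] Let $\bar p>0$, and let $\kappa$ be admissible with $\sup\kappa>K_0(1+1/\bar p)$. Then, under the passive control~\eqref{eq:dyn}, every solution from every $(x(0),q(0))$ is regulated, and $x$ and $u$ are bounded. In particular, the single choice $\kappa(t)=\sqrt{1+t}$, $q(0)=0$ works for all such plants, disturbances and references with $\bar p>0$.
\item[(ii)] If $\bar p<0$, no passive controller achieves $y-\yd\to0$ from any initial state.
\item[(iii)] Some passive controller produces a regulated trajectory if and only if $W$ is bounded below. In that case~\eqref{eq:dyn} does so from any $x(0)$, with any constant $\kappa\ge1+\sup\|u_*\|$, provided that $q(0)$ is large enough.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $U$ from Lemma~\ref{lem:motion}(ii) for the bound $R(R+2)$, take $K$ from Lemma~\ref{lem:avg}, and set
\[
K_0=2K(RU+1)\;,\qquad \eta=\min\{1,\bar p/(2K)\}\;.
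\]
The hypothesis on the gain implies that eventually
\begin{equation}\label{eq:gain}
\kappa\ge(RU+1)/\eta\ge U+1\;.
\end{equation}

Fix a solution. We first show that the output reaches $r=\lambda\yd$. Where $0<q<\kappa$ we have $\dot\lambda=(\dot q-\lambda\dot\kappa)/\kappa$, and almost everywhere else $\dot\lambda=0$. Hence
\begin{equation}\label{eq:rate}
|\dot\lambda|\le(R\|u\|+1)/\kappa\;.
\end{equation}
Since $\|u\|\le\kappa$, this gives $|\dot\lambda|\le R+1$, whatever the gain. So $r$ is bounded by $R$ and is $R(R+2)$-Lipschitz. By Lemma~\ref{lem:motion} there is an $r$-motion $(x',u',r)$, and $\|u'\|\le U$ eventually. By~\eqref{eq:dyn} and~\eqref{eq:gain}, eventually
\[
\ip{u-u'}{y-r}\ge(\kappa-U)\|y-r\|\ge\|y-r\|\;.
\]
Lemma~\ref{lem:finite} gives $y=\lambda\yd$ eventually.

Lemma~\ref{lem:motion}(ii) now applies to the solution itself, so $\|x\|,\|u\|\le U$ eventually. Both signals are locally bounded, hence bounded. Moreover,~\eqref{eq:rate} and~\eqref{eq:gain} give $|\dot\lambda|\le\eta$ eventually. By Lemma~\ref{lem:avg},
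\[
\liminf_{t\to\infty}\frac{q(t)}t\ge\bar p-K\eta\ge\frac{\bar p}2>0\;.
\]
Since $\kappa(t)/t\to0$, we eventually have $q\ge\kappa$. Then $\lambda=1$ and $y=\yd$.

(ii) Suppose that $y-\yd\to0$, and compare the trajectory with $(x_*,u_*,\yd)$. By Lemma~\ref{lem:motion}, $x$ is bounded and $\Delta z\to0$. Hence
\[
\ip{G(z,y,v)}y-\ip{G(z_*,\yd,v)}{\yd}\to0\;.
\]
Along both trajectories,~\eqref{eq:nf} gives $\ip uy=\ip Gy-\frac12\frac d{dt}\|w\|^2$ with $w$ bounded. Therefore $\int_0^t\ip uy\,d\tau=W(t)+o(t)$. If $\bar p<0$, this contradicts~\eqref{eq:budget}.

(iii) Along a regulated trajectory, $\ip uy-p$ decays exponentially by Lemma~\ref{lem:motion}(iii). So~\eqref{eq:budget} implies that $W$ is bounded below.

Conversely, let $\inf W>-\infty$ and $q(0)>\kappa$, and let $[0,t_1)$ be the maximal interval on which $q>\kappa$. There $\lambda=1$, so
\begin{equation}\label{eq:slide}
\ip{u-u_*}{y-\yd}\ge\|y-\yd\|\;.
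\end{equation}
By~\eqref{eq:incr}, $V\le V(0)$ on this interval and $\int_0^{t_1}\|y-\yd\|\le V(0)$. Lemma~\ref{lem:charge} gives
\[
q(t)\ge q(0)+\inf W-c_0-c_1V(0)\quad\text{for }t<t_1\;,
\]
with constants that do not depend on $q(0)$. For large $q(0)$ the right-hand side exceeds $\kappa+1$. Then $t_1=\infty$, and Lemma~\ref{lem:finite} applies by~\eqref{eq:slide}.
\end{proof}

Part (ii) is a form of the dissipation obstacle~\cite{ortega2001}. The initial charge in part (iii) plays the role of the task energy of a tank~\cite{zanella2023}. Part (i) shows that no such reserve is needed when $\bar p>0$.

\begin{rmark}
No controller that starts empty can extend part (i) to $\bar p=0$. For $\dot x=-u$, $y=x$ and $\yd=1$ we have $W\equiv0$. If $x(0)=0$, then $\int_0^tuy\,d\tau=-x(t)^2/2$, so such a controller leaves $x\equiv0$.
\end{rmark}

\begin{rmark}
Suppose that~\eqref{eq:pass} remains true after $\gamma\|C\Delta x+D\omega\|^2$ is subtracted from its right-hand side, for some $\gamma>0$. This is so for the plants of~\cite{mc2014}. Let $\yd\ne0$ be constant and $\rho>1$. Integrating the strengthened form of~\eqref{eq:incr} between a $\rho\yd$-motion and a $\yd$-motion gives
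\[
\bar p(\yd)\ge\bar p(\rho\yd)/\rho+\gamma(\rho-1)\|\yd\|^2\;.
\]
Hence each open ray contains at most one set-point with $\bar p=0$. Moreover, if any passive controller achieves $y\to\rho\yd$ for some $\rho>1$, then part (i) applies to $\yd$.
\end{rmark}

We now return to the static control.

\begin{theorem}\label{th:static}
Let Assumptions~\ref{ass:pass} and~\ref{ass:zero} hold. If $\liminf_{t\to\infty}p<0$, no memoryless passive control produces a regulated trajectory. Suppose further that $\yd\ne0$ is constant and that $\beta=-\mathcal D\varphi(\yd,-\yd)$ is finite. Then, under~\eqref{eq:static} and from any consistent initial state,
\begin{enumerate}
\item[(i)] every solution is regulated if $\liminf_{t\to\infty}p>\beta$;
\item[(ii)] no solution is regulated if $\liminf_{t\to\infty}p<\beta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Along a regulated trajectory, $\ip u{\yd}-p\to0$ by Lemma~\ref{lem:motion}(iii). This proves the first claim.

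As observed in~\cite{mc2014}, $u\in\partial\Phi(\yd)$ means that $\varphi(\yd-s\yd)-\varphi(\yd)\ge-s\ip u{\yd}$ for $0<s\le1$. Thus
\[
\partial\Phi(\yd)=\{u:\ip u{\yd}\ge\beta\}\;,
\]
and (ii) follows in the same way as the first claim. In case (i) there is $\rho>0$ such that this half-space eventually contains the closed ball of radius $\rho$ about $u_*(t)$. Whenever $e=y-\yd\ne0$, monotonicity of $\partial\Phi$ then gives $\ip{u-u_*-\rho e/\|e\|}e\ge0$. Lemma~\ref{lem:finite} completes the proof.
\end{proof}

To compare with~\cite{mc2014}, let $f(x,v)=Ax+\Bv v$, let $\yd\ne0$ be constant, and write $v=v^++\nu(t)$ with $v^+$ constant. The maps in~\eqref{eq:nf} are now linear, say
\[
F=A_0z+B_0y+E_0v\;,\qquad G=C_0z+D_0y+E_1v\;,
\]
and $A_0$ is Hurwitz. Let $p_0$ be the power at the equilibrium with $y=\yd$ and $v=v^+$. The $\yd$-motion that starts there has
\begin{equation}\label{eq:conv}
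p(t)=p_0+\ip{h_0}{\nu(t)}+\int_0^t\ip{h(\tau)}{\nu(t-\tau)}\,d\tau\;,
\end{equation}
where $h_0=E_1^\top\yd$ and $h(\tau)=(C_0e^{A_0\tau}E_0)^\top\yd$. Put
\[
\gamma_1=\|h_0\|+\int_0^\infty\|h\|\,d\tau\;,\qquad \gamma_0=\Big\|h_0+\int_0^\infty h\,d\tau\Big\|\le\gamma_1\;.
\]
When $D$ is invertible, $h_0=0$ and $h(\tau)^\top=\yd^\top D^{-1}Ce^{(A-BD^{-1}C)\tau}\Bv$. In that case the set-point condition of~\cite[Theorem~1]{mc2014} is exactly $p_0>\beta$. A passive member of the family~\eqref{eq:static} has $\beta\ge0$, so the condition then implies $p_0>0$.

\begin{corollary}\label{cor:linear}
Let the plant be linear and satisfy Assumptions~\ref{ass:pass} and~\ref{ass:zero}. Let $\yd\ne0$ be constant, $\beta$ finite and $\mathcal B\ge0$.
\begin{enumerate}
\item[(i)] If $\gamma_1\mathcal B<p_0-\beta$, then every solution under~\eqref{eq:static} is regulated, for every $\nu$ with $\|\nu\|\le\mathcal B$.
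\item[(ii)] If $\gamma_1\mathcal B>p_0-\beta$, there is a periodic $\nu$ with zero mean and $\|\nu\|\le\mathcal B$ for which no solution under~\eqref{eq:static} is regulated. If $\gamma_1\mathcal B>p_0$, there is such a $\nu$ for which every memoryless passive control fails.
\item[(iii)] Every solution under~\eqref{eq:dyn} with $\kappa(t)=\sqrt{1+t}$ is regulated, for every bounded $\nu$ with
\[
\gamma_0\limsup_{t\to\infty}\Big\|\frac1t\int_0^t\nu\,d\tau\Big\|<p_0\;.
\]
When $p_0>0$ this includes all bounded $\nu$ with zero mean. If $\gamma_0\mathcal B>p_0$, there is a constant $\nu$ of norm $\mathcal B$ for which every passive controller fails.
\end{enumerate}
\end{corollary}

\begin{proof}
By~\eqref{eq:conv}, $p\ge p_0-\gamma_1\mathcal B$. So (i) follows from Theorem~\ref{th:static}.

For (ii), take $0<\delta<\Theta$ and, with the convention $0/0=0$, put
\[
\nu(\Theta-\tau)=\begin{cases}-\mathcal Bh_0/\|h_0\|&\text{if }0\le\tau<\delta\;,\\ -\mathcal Bh(\tau)/\|h(\tau)\|&\text{if }\delta\le\tau<\Theta\;.\end{cases}
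\]
Extend $\nu$ by $\nu(t+\Theta)=-\nu(t)$, so that it is periodic with zero mean. At the times $t_k=(2k+1)\Theta$, the integral in~\eqref{eq:conv} is at most
\[
-\mathcal B\int_0^\infty\|h\|+2\mathcal B\int_0^\delta\|h\|+2\mathcal B\int_\Theta^\infty\|h\|\;.
\]
That integral is a Lipschitz function of $t$. Given $\epsilon>0$, choose $\delta$ small and $\Theta$ large. Then $p\le p_0-\gamma_1\mathcal B+\epsilon$ on an interval of fixed length to the left of each $t_k$. Both claims follow from Theorem~\ref{th:static}.

For (iii), integrate~\eqref{eq:conv}. Since $h$ decays exponentially,
\[
W(t)=p_0t+\Big\langle h_0+\int_0^\infty h\,d\tau,\ \int_0^t\nu\,d\tau\Big\rangle+O(1)\;.
\]
The stated condition gives $\bar p>0$. A constant $\nu$ of norm $\mathcal B$ opposite to $h_0+\int_0^\infty h$ gives $\bar p=p_0-\gamma_0\mathcal B$. Now apply Theorem~\ref{th:main}.
\end{proof}

Thus $(p_0-\beta)/\gamma_1$, read as $+\infty$ if $\gamma_1=0$, is the supremum of the disturbance bounds for which~\cite[Theorem~1]{mc2014} holds. No memoryless passive control has a larger margin than the choice $\varphi=0$. The controller~\eqref{eq:dyn} replaces the bound on the amplitude of $\nu$ by a bound on its mean.

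\section{Implementation and examples}\label{sec:impl}

\subsection{Bounded gain or bounded charge}

With $\kappa(t)=\sqrt{1+t}$ the input stays bounded, but the gain and the charge do not. Each can be kept bounded by a small modification.

For the gain we use a rule of the kind familiar in high-gain adaptive control~\cite{ilchmann1993}. Let $\kappa(0)=1$. On $[k,k+1)$ put $\dot\kappa=1/\kappa$ if $k=0$ or $\int_{k-1}^k\|y-\yd\|>0$, and put $\dot\kappa=0$ otherwise. Solutions are built one interval at a time, and the resulting gain is admissible because $\kappa\le\sqrt{1+2t}$. Let $\bar p>0$. If the gain increased on infinitely many intervals, it would tend to infinity. Theorem~\ref{th:main}(i) would then give $y=\yd$ eventually, a contradiction. So the gain is eventually constant, and by the rule itself the solution is regulated.

For the charge, suppose that there are $\mu>0$ and $c$ with
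\[
W(t)-W(s)\ge\mu(t-s)-c\quad\text{for all }t\ge s\ge0\;.
\]
This holds, for instance, if $p$ is periodic with positive mean. Take a constant $\kappa>\max\{K_0(1+1/\mu),\,c+K\}$ and add a leak:
\[
\dot q=\ip u{\yd}-\max\{q-2\kappa,0\}\;.
\]
The controller remains passive, and $q$ is bounded above. The leak acts only where $\lambda=1$, so~\eqref{eq:rate} is unchanged. The proof of Theorem~\ref{th:main}(i), with $\mu$ in place of $\bar p$, gives
\[
q(t)-q(s)\ge\tfrac\mu2(t-s)-c-K
\]
on every sufficiently late interval $[s,t]$ where $q\le2\kappa$. Hence $q\ge2\kappa$ at arbitrarily late times, and eventually $q\ge2\kappa-c-K>\kappa$. The solution is regulated and all signals are bounded.

\subsection{Regularization}

For $\varepsilon>0$, replace the inclusion in~\eqref{eq:dyn} by the continuous law
\begin{equation}\label{eq:reg}
u=\frac{\kappa\,(y-\lambda\yd)}{\max\{\|y-\lambda\yd\|,\ \varepsilon\kappa\}}\;.
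\end{equation}
As in~\cite{mc2014}, this is a Yosida approximation.

\begin{theorem}\label{th:reg}
Let Assumptions~\ref{ass:pass} and~\ref{ass:zero} hold, let $\bar p>0$, and put $U_*=\sup\|u_*\|$. The regularized controller is passive. For each sufficiently small $\varepsilon$, and each admissible gain with $\sup\kappa$ large enough (depending on $\varepsilon$), every solution satisfies
\[
\limsup_{t\to\infty}\frac1t\int_0^t\|y-\yd\|^2\,d\tau\le\varepsilon^2U_*^2\;.
\]
\end{theorem}

\begin{proof}
Equation~\eqref{eq:reg} is equivalent to $u\in\kappa\Sgn(y-\varepsilon u-\lambda\yd)$. It is therefore the control~\eqref{eq:dyn} applied to the plant $\Sigma_\varepsilon$ with feedthrough $D+\varepsilon I$, whose output is $y-\varepsilon u$. By~\eqref{eq:Hc}, $\dot H_c\le\ip uy-\varepsilon\|u\|^2$, which proves passivity.

The plant $\Sigma_\varepsilon$ inherits Assumptions~\ref{ass:pass} and~\ref{ass:zero}(a). In case (b), let $(\xi,\omega)$ be a null vector of its matrix~\eqref{eq:rosenbrock} at an imaginary $s$. Applying~\eqref{eq:pass} to the real and imaginary parts gives $0\le-\varepsilon\|\omega\|^2$. So $\omega=0$, and then $\xi=0$ by the assumption on $\Sigma$. Thus (b) is inherited too.

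Whenever $y-\yd=\varepsilon u$, comparison with $(x_*,u_*,\yd)$ gives
\begin{equation}\label{eq:rms}
\dot V\le-2\alpha V-\varepsilon\ip{u-u_*}u\le-2\alpha V+\tfrac\varepsilon2\big(U_*^2-\|u\|^2\big)\;.
\end{equation}
Since $D+\varepsilon I$ is invertible, $\Sigma_\varepsilon$ has a $\yd$-motion starting at $x_*(0)$. For this motion,~\eqref{eq:rms} and the Cauchy--Schwarz inequality give $\int_0^t\|y-\yd\|\le\varepsilon U_*t$. In case (a) we also get $V\le\varepsilon U_*^2/(4\alpha)$. In both cases Lemma~\ref{lem:charge} therefore applies with $c_1$ independent of $\varepsilon\le1$. The lower mean power of $\Sigma_\varepsilon$ is thus at least $\bar p-c_1U_*\varepsilon$, which is positive for small $\varepsilon$.

By Theorem~\ref{th:main}(i) applied to $\Sigma_\varepsilon$, every closed-loop solution eventually satisfies $y-\yd=\varepsilon u$. Integrating~\eqref{eq:rms} along it gives the claim.
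\end{proof}

\subsection{Example 1}

A voltage source $v$ feeds a capacitor through a resistor and an inductor, all of unit value. The controller draws a current $u$ from the capacitor:
\[
\dot x_1=-x_1-x_2+v\;,\qquad \dot x_2=x_1-u\;,\qquad y=x_2\;.
\]
Here $D=0$ and the disturbance is unmatched. Assumption~\ref{ass:pass} holds with $P=I$ and $\alpha=0$, and the only zero is $s=-1$. For $\yd=1$ and $v=v^++b\sin t$ with $b\ge0$, the periodic motion has
\[
p(t)=v^+-1+\frac b{\sqrt2}\sin\Big(t-\frac\pi4\Big)\;.
\]
If $b<\sqrt2(v^+-1)$, the static control with $\varphi=0$ regulates from every state with $x_2(0)\in[0,1]$. If $b>\sqrt2(v^+-1)$, no memoryless passive control regulates. The controller~\eqref{eq:dyn} with $\kappa=\sqrt{1+t}$ regulates for every $b$ and from every state as soon as $v^+>1$. For $v^+<1$ every passive controller fails.

\subsection{Example 2}

Add a nonlinear load, so that $\dot x_2=x_1-x_2-x_2^3-u$. Assumption~\ref{ass:pass} now holds with $\alpha=1$. Let $\yd=\sin t$ and $v=b(\sin t+\cos t)$. The periodic $\yd$-motion has $x_1=(b-\frac12)\sin t+\frac12\cos t$, and hence
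\[
p(t)=\Big(b-\frac32\Big)\sin^2t-\sin^4t-\frac12\sin t\cos t\;,\qquad \bar p=\frac b2-\frac98\;.
\]
For every $b$, the power is negative just after each multiple of $\pi$. So no memoryless passive control tracks this reference exactly, however strong the source is. The controller~\eqref{eq:dyn} with $\kappa=\sqrt{1+t}$ tracks it exactly after a finite time, starting empty, whenever $b>9/4$. At $b=9/4$, Theorem~\ref{th:main}(iii) gives tracking with a constant gain and a sufficient initial charge. For $b<9/4$ no passive controller tracks it, even asymptotically.

\section{Conclusions}\label{sec:concl}

For the plants considered here, exact regulation by passive controls is governed by the power delivered along the reference. Memoryless controls are limited by its lower limit and general passive controllers by its lower mean. Multivalued laws that use no information on the plant reach both limits, up to the cases of equality; for the first limit the set-point is constant and the initial state consistent. Neither an invertible feedthrough nor a linear drift is needed, and the dynamic controller needs no smallness of the disturbance.

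The proofs use a quadratic incremental storage function and constant input and output matrices. Port-Hamiltonian plants with a general energy function remain to be treated.

\end{document}
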